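# On prescribing critical values by means of strict minimax inequalities

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider a family $\{f_\lambda\}$ of $C^1$ functions, bounded below on a Banach space or on a closed manifold, which depends concavely on a parameter running in a convex set of any dimension. Let $v=\sup_\lambda\inf f_\lambda$, and let $v_m$ be the infimum of the upper envelope taken over mixtures of $m$ points. Under continuity, compactness and Palais–Smale assumptions, we prove that, for any numbers $0<a_1<\dots<a_m<v_m-v$, a single member of the family has all of $\min f_\lambda+a_1,\dots,\min f_\lambda+a_m$ among its critical values. Up to an arbitrarily small error in the levels, this holds on an open set of parameters and survives small perturbations. The bound $v_m-v$ cannot be multiplied by any constant greater than $1$. Suppose further that the family is affine and consists of real analytic functions with Fredholm Hessians on a Hilbert space. Then $v<v_m$ yields an open set of parameters for which there are $m+2$ critical values, and $2m+1$ critical points whenever all critical points are non-degenerate. Both numbers are optimal.

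## 1. Introduction

In what follows, $X$ is a non-empty topological space, $Y$ is a non-empty convex set in a real Hausdorff topological vector space, $f:X\times Y\to\mathbf R$ is a function and $m$ is a positive integer. We write $f_\lambda=f(\cdot,\lambda)$ and put
$$\mu(\lambda)=\inf_Xf_\lambda\ ,\qquad v=\sup_Y\mu\ ,\qquad \Phi(x)=\sup_{\lambda\in Y}f(x,\lambda)\ .$$
The upper envelope $\Phi$ always satisfies
$$v\le\inf_X\Phi\ .\tag{1.1}$$

In [16], Ricceri studies (1.1) for one-parameter families $\alpha(\lambda)\varphi+\beta(\lambda)\psi+\omega$. Under monotonicity conditions on the coefficients, he obtains equality from the connectedness of sublevel sets. From this he derives an alternative theorem, one side of which gives two local minima for an interval of parameters.

That theorem belongs to a line of results which read multiplicity off a strict inequality in (1.1). With one real parameter, one gets three critical points on an open interval ([14]; see [17] for a recent application). With an arbitrary convex parameter set, one gets two global minima for some value of the parameter ([15]).

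These results use only the positivity of the gap, and they stop at two or three critical points. It is natural to ask what the size of the gap means, and which inequality forces many critical points. We answer both questions by evaluating the envelope on mixtures.

Let $\Sigma_m=\{t\in[0,1]^m:\sum t_i=1\}$. For $a\in\mathbf R^m$, set
$$v_m(a)=\inf_{(t,x)\in\Sigma_m\times X^m}\ \sup_{\lambda\in Y}\ \sum_{i=1}^mt_i\,(f(x_i,\lambda)-a_i)\ ,\qquad v_m=v_m(0)\ .$$
Thus $v\le\dots\le v_2\le v_1=\inf_X\Phi$, and the value $+\infty$ is allowed. Our key hypothesis is
$$v<v_m(a)\ .\tag{1.2}$$
It holds, in particular, when $\max_ia_i<v_m-v$.

Here is a model case. Take $N>m$, let $X$ be the space of pairs $\pm x$ of unit vectors of $\mathbf R^N$, and let $Y$ be the set of positive semidefinite symmetric matrices of trace $1$. Put
$$f(\pm x,A)=\langle Ax,x\rangle\ .\tag{1.3}$$
Then $v=1/N$. The supremum over $Y$ of $\sum t_i\langle Ax_i,x_i\rangle$ is the largest eigenvalue of $\sum t_ix_ix_i^T$, and so $v_m=1/m$. For a dense open set of matrices, $f_A$ has only one local minimum. Hence, with several parameters, a minimax gap does not produce several local minima in a stable way. On the other hand, the critical values of $f_A$ are the eigenvalues of $A$, and their differences can be chosen freely within a certain range. We will show that this second feature is general.

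We need some notation. Let $\mathcal B(X)$ be the set of continuous real functions on $X$ which are bounded below. We give it the topology generated by the pseudometrics
$$d_L(g,h)=\sup_X|\min\{g,L\}-\min\{h,L\}|\qquad(L\in\mathbf R)\ .$$
The symbol $\{g<r\}$ stands for $g^{-1}(]-\infty,r[)$. A function is inf-compact if its closed sublevel sets are compact. A $C^1$ function $g$ satisfies (PS) if every sequence along which $g$ is bounded and $g'\to0$ has a convergent subsequence. Finally, $H_*$ is singular homology with coefficients in $\mathbf Z_2$.

We will use the following conditions:

$(i_1)$ for each $x\in X$, the function $f(x,\cdot)$ is concave;

$(i_2)$ $\lambda\mapsto f_\lambda$ is a continuous map from $Y$ into $\mathcal B(X)$;

$(i_3)$ either $Y$ is compact and finite-dimensional, or $X$ carries a topology $\tau_1$ for which every $f_\lambda$ is lower semicontinuous and some $f_{\lambda^*}$ is inf-compact;

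$(i_4)$ $X$ is a real Banach space or a compact Riemannian manifold without boundary, and each $f_\lambda$ is $C^1$. Moreover, if $\lambda_k\to\lambda$ in $Y$, $\{f(x_k,\lambda_k)\}$ is bounded and $\|f'_{\lambda_k}(x_k)\|\to0$, then a subsequence of $\{x_k\}$ converges to a critical point of $f_\lambda$.

Our main result is as follows.

**THEOREM 1.1.** - *Assume $(i_1)$–$(i_4)$, and let $0<a_1<\dots<a_m$ satisfy (1.2). Then:*

*$(a)$ there exist $\tilde\lambda\in Y$ and critical points $x_0,\dots,x_m$ of $f_{\tilde\lambda}$ such that $x_0$ is a global minimum and*
$$f(x_i,\tilde\lambda)=f(x_0,\tilde\lambda)+a_i\qquad(i=1,\dots,m)\ ;$$

*$(b)$ for each $\epsilon>0$, there exist $\lambda_\epsilon\in Y$ and a neighbourhood $\mathcal U$ of $f_{\lambda_\epsilon}$ in $\mathcal B(X)$ such that every $C^1$ function $g\in\mathcal U$ satisfying (PS) has, for each $i$, a critical value within $\epsilon$ of $\inf_Xg+a_i$.*

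*In particular, if $v<v_m$, then $f_\lambda$ has at least $m+1$ distinct critical values for every $\lambda$ in a non-empty relatively open subset of $Y$.*

This is a consequence of a purely topological statement.

**THEOREM 1.2.** - *Assume $(i_1)$–$(i_3)$, and let $a_1,\dots,a_m>0$ satisfy (1.2). Then there is a polytope $P\subseteq Y$ with the following property: for each $\eta>0$, there exist $\lambda\in P$ and $s\in\mathbf R$ such that $s-\eta\le\mu(\lambda)<s$ and*
$$H_*\big(\{f_\lambda<s+a_i\},\{f_\lambda<s+a_i-\eta\}\big)\ne0\qquad(i=1,\dots,m)\ .$$

The family (1.3) shows that Theorem 1.1 is sharp in two respects.

* For $N=m+1$, no member has more than $m+1$ critical values.
* For every $N$, conclusion $(a)$ forces $\sum a_i\le1$. Since $v_m-v\to1/m$ as $N\to\infty$, the condition $a_m<v_m-v$ cannot be relaxed to $a_m<C(v_m-v)$ with any $C>1$.

In fact, here $v_m(a)\ge(1-\sum a_i)/m$ when $\sum a_i<1$, so (1.2) holds as soon as $\sum a_i<1-m/N$. Thus (1.2) asymptotically describes the whole set of attainable vectors $a$.

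For analytic families on a Hilbert space, we obtain the optimal count of critical points as well. A critical point is non-degenerate if the Hessian there is invertible.

**THEOREM 1.3.** - *Let $X$ be a real Hilbert space and assume $(i_2)$–$(i_4)$. Suppose that each $f(x,\cdot)$ is affine, that each $f_\lambda$ is real analytic with a Fredholm Hessian at every point, and that $v<v_m$.*

*Then there exist $\tilde\lambda\in Y$ and a neighbourhood $\mathcal U$ of $f_{\tilde\lambda}$ in $\mathcal B(X)$ such that every $C^1$ function $g\in\mathcal U$ satisfying (PS) has at least $m+2$ distinct critical values. If, in addition, $g$ is $C^2$ and all its critical points are non-degenerate, then it has at least $2m+1$ critical points.*

Neither number can be increased (Remark 3.2). For $m=1$ one finds the three critical points familiar from [14]. We stress that no symmetry is assumed in these theorems, and that the set of global minima of $f_\lambda$ may be a continuum.

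Let us place the results among earlier work. Links between the topology of a set and its convex hull go back to Aumann [1]. They appear in Kuiper's theory of top-sets [11], in the bounds of Bárány and Karasev for the Carathéodory number [3], and in the recent criteria for hidden convexity of [5]. Spaces of formal barycentres entered critical point theory with Bahri and Coron [2], for a different purpose.

Finitely many critical values can be prescribed in special classes, such as polynomials of one variable (Davis [8]) and Rayleigh quotients of Laplacians (Colin de Verdière [7]). Critical points with one prescribed energy, for parametrized functionals of a particular structure, are studied in [13]. We know of no earlier result which prescribes several critical values, or gives arbitrarily many on an open set of parameters, from a minimax inequality.

Section 3 contains some applications. One of them is the following.

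**PROPOSITION 1.1.** - *Let $\Omega\subset\mathbf R^N$, $N\le3$, be a bounded domain. For each $m$, there are $c_m,\kappa_m>0$ with the following property. If $\kappa\ge\kappa_m$ and $0<a_1<\dots<a_m<c_m\kappa$, then there exists $h\in C_c^\infty(\Omega)$ such that the problem*
$$-\Delta u=\kappa(u-u^3)+h\ \text{ in }\Omega\ ,\qquad u=0\ \text{ on }\partial\Omega$$
*has weak solutions $u_0,\dots,u_m$, where $u_0$ minimizes the energy*
$$E(u)=\int_\Omega\Big(\frac12|\nabla u|^2+\frac\kappa4(1-u^2)^2-hu\Big)dx$$
*in $H^1_0(\Omega)$ and $E(u_i)=E(u_0)+a_i$ for $i=1,\dots,m$.*

## 2. Proofs of the main results

We rely on three known results. The first collects standard facts of Morse theory ([6], Chapter I).

**THEOREM 2.A.** - *Let $X$ be as in $(i_4)$, let $g$ be a $C^1$ function satisfying (PS), and let $r<s$. If $g$ has no critical value in $[r,s]$, then $H_*(\{g<s\},\{g<r\})=0$.*

*Suppose that $X$ is a Hilbert space, that $g$ is $C^2$ with only non-degenerate critical points, and that $r,s$ are regular values. Then the total dimension of $H_*(\{g<s\},\{g<r\})$ is at most the number of critical points in $g^{-1}(]r,s[)$.*

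By Ekeland's principle, if such a $C^1$ function is bounded below, then each of its minimizing sequences has a subsequence converging to a global minimum.

**THEOREM 2.B** ([18], Theorem 20.2). - *Let $D,K\subseteq\mathbf R^p$ be non-empty convex sets. If $D$ is polyhedral and misses the relative interior of $K$, then $D$ and $K$ are separated by a hyperplane which does not contain $K$.*

**THEOREM 2.C** (Łojasiewicz [12], Sullivan [20]). - *A compact analytic subset of a finite-dimensional real analytic manifold has a finite triangulation, and the link of each of its points has even Euler characteristic.*

Observe that $(i_2)$ makes $f$ jointly continuous and $\mu$ continuous. Under $(i_1)$, $\mu$ is also concave. We first reduce to finitely many parameters, much as in Proposition 2.1 of [15].

**LEMMA 2.1.** - *Assume $(i_1)$–$(i_3)$ and (1.2). Then (1.2) remains true when $Y$ is replaced by a suitable polytope $P\subseteq Y$.*

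PROOF. Fix $r$ with $v<r<v_m(a)$. Shrinking $Y$ does not increase $v$. So it suffices to find $P$ such that the number $v_m(a;P)$, computed on $P$, is at least $r$.

Let $Y$ be compact and finite-dimensional, and fix $\bar\lambda$ in its relative interior. For $0<\epsilon<1$, the set $(1-\epsilon)Y+\epsilon\bar\lambda$ lies in a polytope $P\subseteq Y$. By concavity,
$$v_m(a;P)\ge(1-\epsilon)v_m(a)+\epsilon\big(\mu(\bar\lambda)-\max_ia_i\big)\ ,$$
and a small $\epsilon$ works.

In the other case of $(i_3)$, suppose that for each polytope $P\subseteq Y$ containing $\lambda^*$ there is $(t^P,x^P)$ with
$$\sum_it_i^P(f(x_i^P,\lambda)-a_i)\le r\qquad\text{for all }\lambda\in P\ .$$
Direct these polytopes by inclusion, and pass to a subnet with $t^P\to t$. If $t_i>0$, then $f_{\lambda^*}(x_i^P)$ is eventually bounded, since $f_{\lambda^*}$ is bounded below. So we may assume that $x_i^P$ converges in $\tau_1$ to some $x_i$. If $t_i=0$, choose $x_i$ arbitrarily; in this case $\liminf t_i^Pf_\lambda(x_i^P)\ge0$ for each $\lambda$. By lower semicontinuity, $\sum t_i(f(x_i,\lambda)-a_i)\le r$ for all $\lambda\in Y$. This contradicts $r<v_m(a)$. △

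*Proof of Theorem 1.2.* By Lemma 2.1, we may assume that $Y=P$ is a polytope in $\mathbf R^n$. We minimize the envelope of a mixture with one extra component, which represents the ground state. We will see that every component is needed, and then transfer this information from the envelope to a single member of the family.

Let $Z=\Sigma_{m+1}\times X^m$, with points $z=(t_0,\dots,t_m,x_1,\dots,x_m)$. Put
$$c=\inf_{z\in Z}\max_{\lambda\in P}\Big(t_0\mu(\lambda)+\sum_{i=1}^mt_i(f(x_i,\lambda)-a_i)\Big)\ .$$
This number is finite, and taking $t_0=1$ shows that $c\le v$. Define
$$F(z,\lambda)=t_0(\mu(\lambda)-c)+\sum_{i=1}^mt_i(f(x_i,\lambda)-a_i-c)\ ,\qquad \Psi(z)=\max_{\lambda\in P}F(z,\lambda)\ .$$
Then $F$ is continuous, $F(z,\cdot)$ is concave and $\inf_Z\Psi=0$.

**Step 1.** *There is $\rho>0$ such that $\Psi(z)<\rho$ implies $t_i\ge\rho$ for all $i=0,\dots,m$.*

Let $w_i=\inf\{\Psi(z):t_i=0\}$. The coefficients of $t_0,\dots,t_m$ in $F$ are bounded below by a constant $-C\le0$. Deleting the $i$-th weight and renormalizing the others, we get
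$$\Psi(z)\ge(1-t_i)w_i-Ct_i\qquad(z\in Z)\ .\tag{2.1}$$
So it is enough to prove that each $w_i$ is positive.

By (1.2), we have $w_0=v_m(a)-c>0$. Hence, by (2.1), there is $\rho_0>0$ such that $\Psi(z)<\rho_0$ implies $t_0\ge\rho_0$.

Now fix $i\ge1$, and let $z$ satisfy $t_i=0$ and $\Psi(z)<\rho_0$. Fix $r>\Psi(z)$ and put $G=F(z,\cdot)-t_0\mu$, which is a continuous concave function. The compact convex sets
$$\{\lambda\in P:G(\lambda)+t_0f(\xi,\lambda)\ge r\}\qquad(\xi\in X)$$
have empty intersection. We argue as in [4]. By Helly's theorem, the sets corresponding to some $\xi_0,\dots,\xi_n$ already have empty intersection. By the separation theorem, there is then $(\theta_0,\dots,\theta_n)\in\Sigma_{n+1}$ such that
$$G+t_0\sum_{j=0}^n\theta_jf(\xi_j,\cdot)\le r\quad\text{on }P\ .$$
We may suppose that $\theta_0\ge1/(n+1)$. Since $f(\xi_j,\cdot)\ge\mu$, we get
$$G+t_0(1-\theta_0)\mu+t_0\theta_0f(\xi_0,\cdot)\le r\quad\text{on }P\ .$$

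Let $z'$ be obtained from $z$ by replacing $t_0,t_i,x_i$ with $t_0(1-\theta_0),\ t_0\theta_0,\ \xi_0$. The left-hand side of the last inequality equals $F(z',\cdot)+t_0\theta_0a_i$. Consequently,
$$0\le\Psi(z')\le r-\frac{\rho_0a_i}{n+1}\ .$$
Letting $r$ decrease to $\Psi(z)$, we conclude that $w_i\ge\min\{\rho_0,\rho_0a_i/(n+1)\}>0$.

**Step 2.** *A cube of open sets.*

Given $\eta>0$, fix $0<\delta<\min\{\rho,\eta\rho\}$. For $S\subseteq\{0,\dots,m\}$ and each compact convex set $K\subseteq P$, put
$$E_S(K)=\Big\{z\in Z:\ F(z,\lambda)+\eta\sum_{j\in S}t_j<\delta\ \text{ for all }\lambda\in K\Big\}\ .$$
These sets are open, and they decrease as $S$ or $K$ increases.

Let $T(K)$ be the iterated mapping cone of the cube of singular chain complexes $C_*(E_S(K))$. Explicitly,
$$T_k(K)=\bigoplus_SC_{k-|S|}(E_S(K))\ ,$$
and the differential is the singular boundary plus the sum of the maps induced by the inclusions $E_S(K)\subseteq E_{S\setminus\{j\}}(K)$, $j\in S$. Filtering by $|S\setminus\{i\}|$, we see that:

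$(*)$ if, for some $i$, all the inclusions $E_{S\cup\{i\}}(K)\subseteq E_S(K)$ with $i\notin S$ induce isomorphisms in homology, then $T(K)$ has zero homology.

This applies to $K=\emptyset$, where all the sets equal $Z$.

Since $\inf_Z\Psi=0$, we have $E_\emptyset(P)\ne\emptyset$. On the other hand, Step 1 and the choice of $\delta$ give $E_S(P)=\emptyset$ for every $S\ne\emptyset$. Hence $T(P)=C_*(E_\emptyset(P))$ has non-zero homology.

**Step 3.** *For some $\lambda\in P$, the complex $T(\{\lambda\})$ has non-zero homology.*

The argument is a homological form of the level set proofs of Sion's theorem (compare [10]). Let a hyperplane cut $K$ into the closed parts $K'$ and $K''$. Then
$$E_S(K)=E_S(K')\cap E_S(K'')\ ,\qquad E_S(K'\cap K'')=E_S(K')\cup E_S(K'')\ .$$
To check the second identity, note that the set of $\lambda\in K$ which violate the defining inequality at $z$ is convex. If it misses the hyperplane, it misses $K'$ or $K''$. The Mayer–Vietoris construction is natural in $S$, so it gives exact sequences
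$$H_{k+1}(T(K'\cap K''))\to H_k(T(K))\to H_k(T(K'))\oplus H_k(T(K''))\ .\tag{2.2}$$

Moreover, if compact convex sets $K_l$ decrease to $K$, then $E_S(K)$ is the increasing union of the open sets $E_S(K_l)$. Thus
$$H_*(T(K))=\varinjlim H_*(T(K_l))\ .\tag{2.3}$$

Suppose that $H_*(T(\{\lambda\}))=0$ for all $\lambda\in P$. We show, by induction on $\dim K$, that $H_*(T(K))=0$ for every $K$.

Let $\dim K\ge1$, and suppose that $u\in H_*(T(K))$ is non-zero. Enclose $K$ in a box of its affine hull, and halve the box by a hyperplane of that hull. The section of $K$ has lower dimension. So, by (2.2) and the inductive assumption, $u$ has non-zero image for one of the two halves. Repeat the operation, running cyclically through the coordinates. We obtain non-empty sets $K_l$, decreasing to a point, such that $u$ has non-zero image in every $H_*(T(K_l))$. This contradicts (2.3).

Hence $H_*(T(P))=0$, against Step 2.

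**Step 4.** *Conclusion.*

Fix $\lambda$ as in Step 3 and put $s=c+\delta$, $a_0=0$. Define $b_j^S=s+a_j-\eta$ if $j\in S$, and $b_j^S=s+a_j$ otherwise. For $x\in X^m$, write $h_0(x)=\mu(\lambda)$ and $h_j(x)=f_\lambda(x_j)$ for $j\ge1$. Then
$$E_S(\{\lambda\})=\Big\{(t,x):\sum_{j=0}^mt_j(h_j(x)-b_j^S)<0\Big\}\ .$$
The projection of this set on $X^m$ is
$$N_S=\{x:h_j(x)<b_j^S\text{ for some }j\}\ .$$
The fibres are convex, and taking $t_j$ proportional to $\max\{b_j^S-h_j(x),0\}$ gives a continuous section. So the projection is a homotopy equivalence, and it commutes with the inclusions of the cube.

If $\mu(\lambda)\notin[s-\eta,s[$, then $N_{S\cup\{0\}}=N_S$ for all $S$. By $(*)$, this contradicts the choice of $\lambda$. Hence $s-\eta\le\mu(\lambda)<s$.

Next, if $\mu(\lambda)<b_0^S$, then $N_S=X^m$. Otherwise, the Künneth formula for open pairs gives a natural isomorphism
$$H_*(X^m,N_S)\cong\bigotimes_{j=1}^mH_*\big(X,\{f_\lambda<b_j^S\}\big)\ .$$
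Suppose that $H_*(\{f_\lambda<s+a_i\},\{f_\lambda<s+a_i-\eta\})=0$ for some $i\ge1$. In both cases, $H_*(X^m,N_{S\cup\{i\}})\to H_*(X^m,N_S)$ is then an isomorphism for every $S$ not containing $i$. By the five lemma, so is $H_*(N_{S\cup\{i\}})\to H_*(N_S)$. Again, $(*)$ contradicts the choice of $\lambda$. △

*Proof of Theorem 1.1.* Apply Theorem 1.2 with $\eta=\epsilon/3$. Call $\lambda_\epsilon\in P$ the resulting parameter, and write $h=f_{\lambda_\epsilon}$, $s_i=s+a_i$, $r_i=s_i-\eta$.

Singular chains have compact support. So there is $\sigma\in\,]0,\eta[$ such that each of the maps
$$H_*(\{h<s_i-2\sigma\},\{h<r_i-2\sigma\})\to H_*(\{h<s_i\},\{h<r_i\})\tag{2.4}$$
is non-zero.

Fix $L>s_m$ and let $\mathcal U=\{g:d_L(g,h)<\sigma\}$. For $g\in\mathcal U$ and $r\le L$, we have
$$\{h<r-2\sigma\}\subseteq\{g<r-\sigma\}\subseteq\{h<r\}\ .$$
Hence (2.4) factors through $H_*(\{g<s_i-\sigma\},\{g<r_i-\sigma\})$, which is therefore non-zero. If $g$ is $C^1$ and satisfies (PS), Theorem 2.A provides a critical value in $[r_i-\sigma,s_i-\sigma]$. Since $\inf h+a_i\in[r_i,s_i]$ and $|\inf g-\inf h|\le\sigma$, this value is within $\eta+2\sigma<\epsilon$ of $\inf g+a_i$. This proves $(b)$.

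Now take $\epsilon=1/k$ and $g=f_{\lambda_{1/k}}$. Along a subsequence, $\lambda_{1/k}$ converges to some $\tilde\lambda\in P$. By $(i_4)$ and the continuity of $f$ and $\mu$, the critical points just found converge, along a further subsequence, to critical points of $f_{\tilde\lambda}$ at the levels $\mu(\tilde\lambda)+a_i$. Since $f_{\tilde\lambda}$ attains its infimum, $(a)$ follows.

For the last assertion, choose $0<a_1<\dots<a_m<v_m-v$. Take $\epsilon$ smaller than half the least distance between the numbers $0,a_1,\dots,a_m$, and use $(b)$ and $(i_2)$. △

Analyticity enters Theorem 1.3 only through Theorem 2.C and the next lemma. The cycle used in its proof is Sullivan's Stiefel–Whitney cycle [20].

**LEMMA 2.2.** - *Let $M$ be as in Theorem 2.C, and let $M'$ be a proper closed subset of $M$. Then there is $p\in M\setminus M'$ such that $H_*(M\setminus\{p\})\to H_*(M)$ is not onto.*

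PROOF. Triangulate $M$. The link of an interior point of a simplex $\sigma$ is the join of $\partial\sigma$ with the link of $\sigma$. Hence the link of $\sigma$ has even Euler characteristic. In other words, $\sigma$ is a proper face of an even number of simplices.

Choose $p\in M\setminus M'$ in the interior of a maximal simplex of the barycentric subdivision, and let $d$ be the dimension of that simplex. Let $w$ be the sum of all the $d$-simplices of the subdivision. We claim that $w$ is a cycle mod $2$.

This is clear for $d=0$. For $d\ge1$, a $(d-1)$-simplex of the subdivision is a chain $\sigma_1<\dots<\sigma_d$. The number of simplices which can be inserted below $\sigma_1$, or between two consecutive terms, has the form $2^k-2$. The number of those which can be placed above $\sigma_d$ is even, as seen above. This proves the claim.

The class of $w$ has non-zero image in $H_d(M,M\setminus\{p\})$, and the conclusion follows. △

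*Proof of Theorem 1.3.* By Lemma 2.1, we may assume that $Y=P$ is a polytope, with vertices $e_1,\dots,e_p$. Put
$$\Gamma(x)=(f(x,e_1),\dots,f(x,e_p))\ ,\qquad Q=\,]-\infty,v]^p\ .$$
Since $v<v_m$, no convex combination of $m$ points of $\Gamma(X)$ lies in $Q$.

**Step 1.** *There are $\lambda_0,\dots,\lambda_m\in P$ and non-empty compact sets $M_0\supsetneq M_1\supsetneq\dots\supsetneq M_m$ such that $M_j$ is the set of global minima of $f_{\lambda_j}$ on $M_{j-1}$, where $M_{-1}=X$.*

Let $\lambda_0$ maximize $\mu$. The set $M_0$ is non-empty and compact by (PS).

Given $\lambda\in P$ and $0<\theta<1$, let $x_\theta$ minimize $f(\cdot,(1-\theta)\lambda_0+\theta\lambda)$. The minimum is at most $v$, while $f(x_\theta,\lambda_0)\ge v$. Hence $f(x_\theta,\lambda)\le v$. Letting $\theta\to0$ and using $(i_4)$, we find $x\in M_0$ with $f(x,\lambda)\le v$.

It follows that the compact set $K_0=\operatorname{conv}\Gamma(M_0)$ meets $Q$. Otherwise, a strictly separating functional could be normalized to a vector of $\Sigma_p$, and this would give $\lambda\in P$ with $f_\lambda>v$ on $M_0$.

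We now peel off one point at a time, as in the proof of Theorem 4 of [9]. Let $j<m$. Suppose that we have $M_j$, points $x_i\in X$ and weights $t_i\ge0$ for $i<j$, such that $\sigma_j:=1-\sum_{i<j}t_i>0$ and
$$\sum_{i<j}t_i\Gamma(x_i)+\sigma_jq\in Q\quad\text{for some }q\in K_j:=\operatorname{conv}\Gamma(M_j)\ .$$
Pick $x_j\in M_j$. By compactness, there is a largest $t_j\in[0,\sigma_j]$ for which, with $\sigma_{j+1}=\sigma_j-t_j$, the set
$$D=\Big\{q\in\mathbf R^p:\sum_{i\le j}t_i\Gamma(x_i)+\sigma_{j+1}q\in Q\Big\}$$
meets $K_j$. As $j+1\le m$, we must have $\sigma_{j+1}>0$. So $D$ is a translate of the non-positive orthant.

A point of the relative interior of $K_j$ can be written as $\theta\Gamma(x_j)+(1-\theta)q'$, with $0<\theta<1$ and $q'\in K_j$. By the maximality of $t_j$, such a point is not in $D$. Theorem 2.B then gives a vector $w$ such that $\langle w,\cdot\rangle$ is non-constant on $K_j$ and
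$$\sup_D\langle w,\cdot\rangle\le\min_{K_j}\langle w,\cdot\rangle\ .$$
Necessarily $w\ge0$, and we may take $w\in\Sigma_p$. Put $\lambda_{j+1}=\sum w_\nu e_\nu$, so that $f_{\lambda_{j+1}}=\langle w,\Gamma(\cdot)\rangle$. Then $M_{j+1}$ is a proper subset of $M_j$, and $\emptyset\ne D\cap K_j\subseteq K_{j+1}$. This completes the induction.

From now on, let $g_j=f_{\lambda_j}-\min_{M_{j-1}}f_{\lambda_j}$. Thus $g_j\ge0$ on $M_{j-1}$, and $M_j$ is the set of common zeros of $g_0,\dots,g_j$.

**Step 2.** *There are open sets $U_j\supseteq M_j$ with the following property:*

$(**)$ *if $0\le j<m$, $A'\subseteq A$, $M_j\subseteq A\subseteq U_j$ and $A'\subseteq U_{j+1}$, then $H_*(A')\to H_*(A)$ is not onto.*

The Hessians of $g_0$ are Fredholm and $M_0$ is compact. So there is a finite-dimensional subspace $V$ such that $V+g_0''(x)X=X$ for all $x\in M_0$. Let $\pi$ be the orthogonal projection onto $V^\perp$. In a neighbourhood of $M_0$, the map $\pi\circ g_0'$ is an analytic Fredholm submersion into $V^\perp$. Its zeros in that neighbourhood form a finite-dimensional analytic manifold containing $M_0$. Each $M_j$ is a compact analytic subset of this manifold.

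By Theorem 2.C, $M_j$ is a compact polyhedron. Hence there is a retraction $R_j:U_j\to M_j$ defined on an open neighbourhood of $M_j$ in $X$. For $j<m$, let $p_j\in M_j\setminus M_{j+1}$ be given by Lemma 2.2. Shrinking $U_1,\dots,U_m$ in turn, we may assume that
$$U_{j+1}\subseteq U_j\setminus R_j^{-1}(p_j)\ .$$
In the situation of $(**)$, $R_j$ maps $H_*(A)$ onto $H_*(M_j)$, while it maps $A'$ into $M_j\setminus\{p_j\}$. So $(**)$ holds.

**Step 3.** *There are positive numbers $\kappa_j$ and levels $s_m<\dots<s_0$ such that $h=\sum\kappa_jg_j$ satisfies*
$$M_j\subseteq\{h<s_j\}\ ,\qquad\{h\le s_j\}\subseteq U_j\qquad(j=0,\dots,m)\ .$$

Start from $h_{m+1}=0$. For $l=m,\dots,0$, we construct $s_l$ and $h_l=h_{l+1}+\kappa_lg_l$ so that
$$h_l<s_j\text{ on }M_j\ ,\qquad M_{l-1}\cap\{h_l\le s_j\}\subseteq U_j\qquad(j\ge l)\ .$$
Choose $s_l$ larger than $\max_{M_l}h_{l+1}$ and than the levels already chosen. Since $h_l=h_{l+1}$ on $M_l$, the first condition holds for every $\kappa_l$. Also, $M_l\cap\{h_{l+1}\le s_j\}\subseteq U_j$ for all $j\ge l$.

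Suppose that the second condition fails for arbitrarily large $\kappa_l$. As $h_{l+1}$ is bounded below, there are $j\ge l$ and points $y_k\in M_{l-1}\setminus U_j$ with
$$g_l(y_k)\to0\ ,\qquad h_{l+1}(y_k)\le s_j\ .$$
A subsequence converges: by compactness if $l\ge1$, and because it is a minimizing sequence of $g_0$ if $l=0$. Its limit lies in $M_l\cap\{h_{l+1}\le s_j\}$ and outside $U_j$, which is absurd. So the construction goes through, and we take $h=h_0$.

**Step 4.** *Conclusion.*

Put $\tilde\lambda=\sum\kappa_j\lambda_j/\sum\kappa_j$. Since $f(x,\cdot)$ is affine, $h$ is a positive multiple of $f_{\tilde\lambda}$ plus a constant. As the sets $M_j$ are compact, Step 3 gives numbers $\alpha_m<\beta_m<\dots<\alpha_0<\beta_0$ such that
$$M_j\subseteq\{f_{\tilde\lambda}<\alpha_j\}\ ,\qquad\{f_{\tilde\lambda}<\beta_j\}\subseteq U_j\ .$$
Let $I_j$ be the closed middle third of $[\alpha_j,\beta_j]$. Fix $L>\beta_0$ and put
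$$\mathcal U=\Big\{g:d_L(g,f_{\tilde\lambda})<\tfrac13\min_j(\beta_j-\alpha_j)\Big\}\ .$$
For $g\in\mathcal U$ and $s\in I_j$, we have $M_j\subseteq\{g<s\}\subseteq U_j$. By $(**)$,
$$H_*(\{g<r\})\to H_*(\{g<s\})\ \text{ is not onto for }r\in I_{j+1},\ s\in I_j\ .\tag{2.5}$$

Let $g\in\mathcal U$ be $C^1$ and satisfy (PS). By Theorem 2.A, it has a critical value in each of the $m$ disjoint intervals $[\max I_{j+1},\min I_j]$. Its minimum is a further critical value, smaller than $\min I_m$. Finally, (2.5) shows that $\{g<\max I_0\}$ does not have the homology of a point, whereas $X$ does. So, by Theorem 2.A and compactness of supports, there is a critical value not smaller than $\max I_0$. This gives $m+2$ critical values.

Now let $g$ be also $C^2$, with only non-degenerate critical points. We may assume that there are finitely many. Choose regular values $r_{m+1}<\min g$ and $r_j\in I_j$ for $0\le j\le m$. Choose also $r_{-1}>r_0$ above all the critical values. For $-1\le j\le m$, let $k_j$ and $c_j$ be the dimensions of the kernel and of the cokernel of
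$$H_*(\{g<r_{j+1}\})\to H_*(\{g<r_j\})\ .$$
By Theorem 2.A and the exact sequence of the pair, the number of critical points is at least $\sum(k_j+c_j)$. Also,
$$\sum(c_j-k_j)=\dim H_*(\{g<r_{-1}\})=\dim H_*(X)=1\ .$$
We have $c_m\ge1$ because $\{g<r_{m+1}\}$ is empty and $\{g<r_m\}$ is not. By (2.5), $c_j\ge1$ for $0\le j<m$. Therefore
$$\sum(k_j+c_j)=2\sum c_j-1\ge2m+1\ .\qquad\triangle$$

## 3. Some applications

We begin with the question of [16] on equality in (1.1). Call a number $a>0$ an *excitation* of the family if $\mu(\lambda)+a$ is a critical value of $f_\lambda$ for some $\lambda\in Y$.

**THEOREM 3.1.** - *Assume $(i_1)$–$(i_4)$. If a number $a>0$ is not an excitation, then*
$$\inf_X\Phi\le v+a\ .$$
*In particular, equality holds in (1.1) unless all sufficiently small positive numbers are excitations.*

PROOF. We have $v_1(a)=\inf_X\Phi-a$. If this number exceeded $v$, Theorem 1.1 with $m=1$ would show that $a$ is an excitation. △

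**REMARK 3.1.** - Condition $(i_1)$ covers the families of Theorem 1.1 of [16], once $\alpha(\lambda)$ is taken as the parameter. Indeed, the derivative with respect to this parameter is $\varphi(x)+\frac{\beta'(\lambda)}{\alpha'(\lambda)}\psi(x)$. The sign conditions imposed there make it a non-increasing function of $\alpha(\lambda)$. Thus, when $(i_2)$ and $(i_4)$ hold as well, Theorem 3.1 gives a criterion for those families in which no connectedness is assumed.

The next result bounds the Carathéodory number independently of the ambient dimension.

**THEOREM 3.2.** - *Let $X$ be a compact smooth manifold without boundary, and let $\varphi:X\to\mathbf R^n$ be $C^1$. Suppose that some $p\in\operatorname{conv}\varphi(X)$ is not a convex combination of $m$ points of $\varphi(X)$.*

*Then any $m+1$ given real numbers are critical values of a single function of the form $\langle\lambda,\varphi(\cdot)\rangle+c$. Moreover, $\langle\lambda,\varphi(\cdot)\rangle$ has at least $m+1$ critical values for every $\lambda$ in a non-empty open subset of $\mathbf R^n$.*

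PROOF. Take $Y=\mathbf R^n$ and $f(x,\lambda)=\langle\lambda,\varphi(x)-p\rangle$. Conditions $(i_1)$–$(i_4)$ hold, $v=0$ and $v_m=+\infty$. We may assume that the given numbers are distinct, say $c_0<\dots<c_m$. Apply Theorem 1.1 with $a_i=c_i-c_0$. △

Equivalently, if $\langle\lambda,\varphi(\cdot)\rangle$ has at most $m$ critical values for a dense set of $\lambda$, then $m$ points suffice to represent every point of $\operatorname{conv}\varphi(X)$. The map $\pm x\mapsto xx^T$ on the unit sphere of $\mathbf R^m$ shows that this bound is attained.

We turn to equations of the form $J'(x)=y$. For a function $J$ on a vector space, put
$$J_m(p)=\inf\Big\{\sum_{i=1}^mt_iJ(x_i):t\in\Sigma_m,\ \sum_{i=1}^mt_ix_i=p\Big\}\ ,\qquad J_\infty=\inf_mJ_m\ .$$
So $J_\infty$ is the convex envelope of $J$, and $J_1\ne J_\infty$ exactly when $J$ is not convex.

**THEOREM 3.3.** - *Let $X$ be a separable real Hilbert space and let $J(x)=\frac12\|x\|^2+\psi(x)$, where $\psi$ is $C^1$ with compact derivative. Assume that $J(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$, and that $J_\infty(p)<J_m(p)$ for some $p\in X$. Then:*

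*$(a)$ for each dense linear subspace $Y\subseteq X$ and all numbers $0<a_1<\dots<a_m<J_m(p)-J_\infty(p)$, there is $y\in Y$ such that $J-\langle y,\cdot\rangle$ has critical points at its minimum level and at the heights $a_1,\dots,a_m$ above it;*

*$(b)$ if $\psi$ is real analytic, the equation $J'(x)=y$ has at least $2m+1$ solutions for every $y$ in a non-empty open subset of $X$.*

PROOF. Put $f(x,y)=J(x)-\langle y,x-p\rangle$ on $X\times Y$. Since $Y$ is a dense subspace, $v_m=J_m(p)$. Clearly $v\le J_\infty(p)$.

The function $\psi$ is bounded on bounded sets and sequentially weakly continuous ([21], Corollary 41.9). For $y$ in a bounded set, the sets $\{f_y\le L\}$ lie in a fixed ball. This gives $(i_2)$. It also gives $(i_3)$ for the weak topology, by the Eberlein–Šmulian theorem. Condition $(i_4)$ follows from the compactness of $\psi'$. So $(a)$ is a case of Theorem 1.1.

For $(b)$, take $Y=X$. The Hessians of $J$ are compact perturbations of the identity, so Theorem 1.3 applies. By the Sard–Smale theorem [19], the regular values of $J'$ are dense. Choose one, $y$, with $f_y\in\mathcal U$. Then $f_y$ has at least $2m+1$ critical points, all non-degenerate. By the inverse function theorem, they persist for all nearby $y$. △

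*Proof of Proposition 1.1.* Let $J$ be the energy with $h=0$, on $X=H^1_0(\Omega)$. Since $N\le3$, it has the form and the growth required in Theorem 3.3. The functionals $u\mapsto\int hu$, with $h\in C_c^\infty(\Omega)$, form a dense subspace of the dual. So we only need to estimate $J_m-J_\infty$ at a suitable point.

Put $k=2^m$ and split $\Omega$ into sets $\Omega_0,\dots,\Omega_k$ of equal measure. For $j=1,\dots,k$, let $\sigma_j$ equal $1$ on $\Omega_j\cup\dots\cup\Omega_k$ and $-1$ elsewhere. The function $q=\frac1k\sum\sigma_j$ equals $2l/k-1$ on $\Omega_l$. If $T\subset\mathbf R$ has at most $k$ points, one of these $k+1$ values is at distance at least $1/k$ from $T$. Hence
$$\|\operatorname{dist}(q,T)\|_{L^2}\ge\theta:=\frac1k\sqrt{\frac{|\Omega|}{k+1}}\ .$$
Choose $w_j\in C_c^\infty(\Omega)$ so close to $\sigma_j$ in $L^4(\Omega)$ that, with $p=\frac1k\sum w_j$,
$$\|p-q\|_{L^2}\le\frac\theta2\ ,\qquad\int_\Omega(1-w_j^2)^2dx\le\frac{\theta^2}8\ .$$
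Then $J_\infty(p)\le C+\kappa\theta^2/32$, where $C$ does not depend on $\kappa$.

Now let $p=\sum_{i=1}^mt_iu_i$ with $t\in\Sigma_m$. The set $T=\{\sum\pm t_i\}$ has at most $k$ points. Let $\varepsilon_i$ be $1$ where $u_i\ge0$ and $-1$ elsewhere. Almost everywhere, we have
$$\sum t_i(1-u_i^2)^2\ge\sum t_i(u_i-\varepsilon_i)^2\ge\Big(p-\sum t_i\varepsilon_i\Big)^2\ge\operatorname{dist}(p,T)^2\ .$$
Since $\|\operatorname{dist}(p,T)\|_{L^2}\ge\theta/2$, it follows that $J_m(p)\ge\kappa\theta^2/16$.

Therefore $J_m(p)-J_\infty(p)\ge\kappa\theta^2/64$ for all large $\kappa$. The conclusion follows from Theorem 3.3$(a)$, with $c_m=\theta^2/64$. △

**REMARK 3.2.** - Both numbers in Theorem 1.3 are optimal, for every $m$. The two families below satisfy $(i_2)$–$(i_4)$, since they are polynomial and coercive, locally uniformly in the parameter.

For the critical values, let $X=\mathbf R^{m+1}$, let $Y$ be the space of symmetric matrices of trace zero, and put
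$$f(x,A)=|x|^4-2|x|^2+\langle Ax,x\rangle\ .$$
Then $v=-1$. A mixture of $m$ points has a finite supremum over $Y$ only if $\sum t_ix_ix_i^T$ is a multiple of the identity. This matrix has rank at most $m$, so it must vanish. Hence $v_m=0$. Each critical value of $f_A$ is either $0$ or $-(1-\nu/2)^2$ for an eigenvalue $\nu$ of $A$. So there are at most $m+2$ of them.

For the critical points, let $X=\mathbf R$, $Y=\mathbf R^m$, $\gamma(x)=(x,\dots,x^m)$ and $p=\frac1{m+1}\sum_{j=0}^m\gamma(j)$. Put
$$f(x,\lambda)=\prod_{j=0}^m(x-j)^2+\langle\lambda,\gamma(x)-p\rangle\ .$$
Then $v=0$. If $v_m$ were $0$, the limiting argument in the proof of Lemma 2.1 would express $p$ as a convex combination of $m$ of the points $\gamma(0),\dots,\gamma(m)$. This is impossible, as these points are affinely independent. So $v<v_m$. Each $f_\lambda$ has degree $2m+2$, hence at most $2m+1$ critical points. By Sard's theorem, they are all non-degenerate for a dense set of $\lambda$.

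**REMARK 3.3.** - We do not know whether Theorem 1.3 remains true without analyticity. Lemma 2.2 fails for general compact sets, for instance for a segment. For merely $C^1$ families, what we prove is the existence of the $m+1$ stable critical values of Theorem 1.1. That number is optimal on manifolds. By Remark 3.2, on Hilbert spaces it could be raised by at most one.
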